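\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[centering]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks[1]

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\fix}{\mathrm{fix}}

\title{A note on estimating word of mouth from price experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

\cite{bass1969} split the adoption rate of a new product into an innovation term, which collects outside influence, and an imitation term, which grows with past sales. The imitation coefficient $\beta$ is read as the strength of word of mouth, and it is the reason to price low at launch. Its standard estimators assume that outside influence is constant or observed. Yet rising sales may also come from advertising, press coverage or product improvements, and \cite{vdb2001} found that the contagion in a classic data set disappears once marketing effort is controlled for. In this note, we let outside influence be an unknown function of time. We determine how accurately a seller who controls only the price in a single market can learn $\beta$.

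For $m$ customers and outside influence of smoothness $s$, the minimax mean squared error has the following order.
\begin{center}
\begin{tabular}{l|ccc}
 & $s\le 1/2$ & $1/2<s\le 1$ & $s>1$\\ \hline
constant price & $1$ & $1$ & $1$\\
best schedule fixed in advance & $1$ & $1$ & $m^{-(s-1)/s}$\\
best non-anticipating policy & $1$ & $m^{-(2s-1)/(2s+1)}$ & $m^{-(2s-1)/(2s+1)}$
\end{tabular}
\end{center}
The last row is attained by short promotions timed by coin flips, and no way of reacting to sales improves on it. Theorem~\ref{thm:est} also gives the dependence on the depth of the discount and on the number of price changes. Theorem~\ref{thm:test} shows that word of mouth can be detected against \emph{every} market of non-interacting, myopic customers. For a Bass market with a sales peak, the optimal error probability after about $n$ adoptions is $\exp(-\Theta(n/m^{2/3}))$.

\section{The model}

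We work on a filtered probability space carrying a counting process $D=\{D_t,\ 0\le t\le 1\}$ of cumulative adoptions, with $D_0=0$. The market size $m$ is known, and $X_t:=D_t/m$. At price $r_t$, adoptions occur with intensity
\begin{equation}\label{eq:model}
\lambda_t:=(m-D_{t-})\,\eta_t\,x(r_t),\qquad \eta_t:=a(t)+\beta X_{t-}.
\end{equation}
For $a\equiv\alpha$, this is the Markovian Bass model of \cite{zhang2022a}. An innovation term that moves with advertising goes back to \cite{horsky1983}. Here $a$ is not observed.

Prices lie in $[\underline r,\bar r]$. The response $x$ is continuous and nonincreasing, with $x(\bar r)=1$ and $x(\underline r)=1+\varepsilon$, where $0\le\varepsilon\le1$. A \emph{promotion} is an interval on which the price is $\underline r$. We write $x_t:=x(r_t)$ and set $r_t=\bar r$ for $t\le0$. A policy is non-anticipating if $r_t$ is predictable with respect to the history of $D$ and a private random seed. Let $\Pi_J$ be the set of such policies with at most $J$ price changes, where $J=\infty$ means no restriction. Let $\Pi_J^{\fix}\subset\Pi_J$ be the set of deterministic schedules.

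For $s>0$, let $\|\varphi\|_s$ be the sum of the sup norms of $\varphi,\varphi',\dots,\varphi^{(\lceil s\rceil-1)}$ and the H\"older constant of order $s-\lceil s\rceil+1$ of the last of these. Thus $s=1$ means Lipschitz. On an interval of length $\tau$, the function $\varphi$ is within $C\|\varphi\|_s\tau^s$ of a polynomial of degree less than $\lceil s\rceil$. Given $0<\alpha_0<L$ and $\bar\beta>0$, we define
\[
\Theta_s:=\{(a,\beta):\ a\ge\alpha_0,\ \|a\|_s\le L,\ 0\le\beta\le\bar\beta\},\qquad
R(\Pi):=\inf_{\pi\in\Pi}\ \inf_{\hat\beta}\ \sup_{(a,\beta)\in\Theta_s}\E(\hat\beta-\beta)^2 .
\]
Constants $c,C>0$, including those in $\asymp$, depend only on $s,\alpha_0,L,\bar\beta$ unless stated otherwise.

We use four standard facts. Let $g(t,y):=(1-y)(a(t)+\beta y)$, and let $M_t:=D_t-\int_0^t\lambda_u\dd u$ be the compensated process.
\begin{itemize}
\item[(F1)] Let $y$ solve $y'=x_t\,g(t,y)$ along the realized prices, with $y(u)=X_u$. Since $\lambda_t\le Cm$, the inequalities of Gronwall and Doob give $\E\sup_{u\le t\le u+\tau}|X_t-y(t)|^2\le C\tau/m$, as in \cite{kurtz1970}.
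\item[(F2)] On an interval where $x_t$ is constant, a bounded solution of this equation has $\|y\|_{s+1}\le C$. This follows by differentiating the equation repeatedly.
\item[(F3)] Each customer adopts at rate at most $\bar\eta:=2(L+\bar\beta)$. Hence $m-D_1$ dominates a binomial variable with parameters $m$ and $e^{-\bar\eta}$, and $\PP(1-X_1<e^{-\bar\eta}/2)\le e^{-cm}$.
\item[(F4)] Given the seed, the adoption times $t_i$ have density $\Lambda(\eta):=\prod_i\lambda_{t_i}\exp(-\int\lambda_t\dd t)$. If $\tilde\eta\ge\alpha_0$ is another bounded predictable process, then $\ln z\le z-1$ gives, under $\eta$,
\[
\E\ln\frac{\Lambda(\eta)}{\Lambda(\tilde\eta)}=\E\int(m-D_t)x_t\Big(\eta_t\ln\frac{\eta_t}{\tilde\eta_t}-\eta_t+\tilde\eta_t\Big)\dd t\le Cm\,\E\int(\eta_t-\tilde\eta_t)^2\dd t .
\]
\end{itemize}
We also use the Bretagnolle--Huber inequality \citep[Theorem 2.2]{tsybakov2009}: for all laws $P,Q$ and events $A$,
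\begin{equation}\label{eq:BH}
P(A)+Q(A^c)\ge\tfrac12\exp(-\KL(P\|Q)).
\end{equation}

\section{Estimation}

For constant $a$, \cite{agrawal2021} bounded the mean squared error for $\beta$ after $n$ adoptions from below by order $m^2/n^3$, and \cite{baek2021} gave a similar bound for the market size. \cite{zhang2022b} state an upper bound of order $1/n$ for maximum likelihood after a change of parameters. The two orders conflict when $n\ll m$. They agree in our regime, where $n$ is proportional to $m$, and we use neither. In those analyses the price only changes the speed of the clock. However, once $a$ is unknown, the price is the seller's instrument for separating word of mouth from outside influence.

Our estimator combines the differencing of \cite{yatchew1997} with randomized inputs, which are known to protect against arbitrary bounded disturbances \citep{wu1981,goldenshluger1993}. Randomizing a whole market over time is the idea of switchback experiments \citep{bojinov2023,wu2024}. The difference here is that the regressor $X_t$ accumulates past outcomes, so a promotion of length $h$ moves it only by order $h$. To our knowledge, the resulting rates and thresholds are new. The main difficulty is the lower bound for policies that react to sales, since $a$ must be chosen before the prices are known.

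We first describe the design. Let $p:=\lceil s\rceil+1\ge2$, and take $h>0$ and an integer $K\ge1$ with $(2p+1)Kh\le1$. We run $K$ consecutive rounds, each made of $2p+1$ blocks of length $h$. The odd blocks of a round are its \emph{windows}, numbered $0,\dots,p$. The price is $\bar r$ except for one promotion per round, which fills one block. In round $k$, the promotion lies between windows $p-1$ and $p$ if $\sigma_k=1$, and between windows $p-2$ and $p-1$ if $\sigma_k=-1$. In the \emph{randomized design} the $\sigma_k$ are independent fair signs. In the \emph{fixed design} they all equal $1$.

Let $w_k(t):=(-1)^{p-i}\binom pi$ on window $i$ of round $k$, and $w_k(t):=0$ elsewhere. Then $w_k$ is orthogonal to all polynomials of degree less than $p$. We set
\begin{equation}\label{eq:est}
Y_k:=\int\frac{w_k(t)}{m-D_{t-}}\dd D_t,\qquad Z_k:=\int w_k(t)X_t\dd t,\qquad
\hat\beta:=\frac{\sum_k\sigma_kY_k}{\sum_k\sigma_kZ_k}\ \text{ projected on }[0,\bar\beta],
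\end{equation}
with the convention that a fraction with denominator zero is zero. The next result shows that these designs are optimal.

\begin{theorem}\label{thm:est}
Let $s>0$, $m\ge1$, $0\le\varepsilon\le1$ and $2\le J\le\infty$. Put $J_1:=\min\{J,m^{1/(2s+1)}\}$, $J_2:=\min\{J,m^{1/(2s)}\}$ and
\[
I:=\begin{cases}1,& s\le 1/2,\\ J_1^{\,2s-1},& 1/2<s\le1,\\ J_1\,m^{(2s-2)/(2s+1)},& s>1,\end{cases}
\qquad
I^{\fix}:=\begin{cases}1,& s\le1,\\ (mJ_2)^{(2s-2)/(2s+1)},& s>1.\end{cases}
\]
Then
\[
R(\Pi_J)\asymp\frac1{1+\varepsilon^2I},\qquad R(\Pi_J^{\fix})\asymp\frac1{1+\varepsilon^2I^{\fix}},
\]
with one exception: if $s=1$ and $J<m^{1/3}$, the lower bound on $R(\Pi_J)$ holds with $I\ln^3(em^{1/3}/J)$ in place of $I$.
\end{theorem}

\begin{proof}
\emph{Step 1: the upper bounds.} The risk of \eqref{eq:est} is at most $\bar\beta^2$, so we may assume that $\varepsilon>0$ and that $s$ is above the relevant threshold. Let $c_0\le1/(2p+1)$ be a small constant, and suppose that $c_0/m\le h\le c_0$. Put $\gamma=1$ for the randomized design and $\gamma=2$ for the fixed design, and let
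\[
v:=K^\gamma h^{2s+2}+Kh/m .
\]

We begin with the numerator. Since $x_t=1$ on the windows,
\[
Y_k-\beta Z_k=\int w_k\,a\dd t+\int\frac{w_k(t)}{m-D_{t-}}\dd M_t-\int w_k\,\eta_t\mathbf 1\{D_t=m\}\dd t .
\]
Multiply by $\sigma_k$ and sum over $k$. The first term is deterministic and at most $Ch^{s+1}$ in absolute value, so its signed sum has second moment at most $CK^\gamma h^{2s+2}$. The second sum is a martingale integral, if we regard the signs as known at time $0$. Its second moment is at most $CKh\sup_t\E[\mathbf 1\{D_t<m\}/(m-D_t)]$, which is at most $CKh/m$ by (F3). The third sum has second moment at most $Ce^{-cm}\le CKh/m$. Hence
\begin{equation}\label{eq:num}
E_1:=\sum_k\sigma_k(Y_k-\beta Z_k)\qquad\text{satisfies}\qquad \E E_1^2\le Cv .
\end{equation}

We turn to the denominator. Let round $k$ begin at time $u$. Let $y_k$ and $\bar y_k$ solve the equation in (F1) from the value $X_u$, the first without the promotion and the second with it. With $\delta:=\bar y_k-y_k$,
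\[
Z_k=\int w_k\,\delta\dd t+\int w_k\,y_k\dd t+\int w_k\,(X_t-\bar y_k)\dd t .
\]
The second term is at most $Ch^{s+2}$ in absolute value by (F2). The third has $L^2$ norm at most $Ch\sqrt{h/m}$ by (F1). Since $Kh^2\le1$, the signed sum $E_2$ of these two terms over all rounds satisfies $\E E_2^2\le CK^2h^2(h^{2s+2}+h/m)\le Cv$.

For the first term, note that $\delta'=(x_t-1)g(t,\bar y_k)+\kappa_t\delta$ with $|\kappa_t|\le C$. Also $g(t,\bar y_k)\ge\alpha_0e^{-\bar\eta}(1-X_u)$. So $\delta$ vanishes before the promotion and equals some $\delta_0\ge c\varepsilon h(1-X_u)$ at its end. For the rest of the round it stays between $\delta_0e^{-Ch}$ and $\delta_0e^{Ch}$. The last two windows have weights $-p$ and $1$, and $p\ge2$. Thus, for small $c_0$ and for either value of $\sigma_k$, we have $\sigma_k\int w_k\delta\dd t\ge h\delta_0/2$.

By (F3), outside an event of probability $e^{-cm}$ we therefore have $\sum_k\sigma_kZ_k\ge G+E_2$, where $G:=c\varepsilon Kh^2$. If moreover $|E_2|\le G/2$, then $|\hat\beta-\beta|\le2|E_1|/G$. Chebyshev's inequality and \eqref{eq:num} give
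\begin{equation}\label{eq:upper}
\E(\hat\beta-\beta)^2\le\frac{Cv}{G^2}+Ce^{-cm}\le\frac C{\varepsilon^2}\Big(K^{\gamma-2}h^{2s-2}+\frac1{Kmh^3}\Big).
\end{equation}
For the randomized design, take $K=\max\{1,\lfloor J_1/2\rfloor\}$. Take $h=c_0/J_1$ if $1/2<s\le1$, and $h=c_0m^{-1/(2s+1)}$ if $s>1$. For the fixed design with $s>1$, take $K=\max\{1,\lfloor J_2/2\rfloor\}$ and $h=c_0(mJ_2)^{-1/(2s+1)}$. In each case $Kh\le c_0$, and there are $2K\le J$ price changes. The right side of \eqref{eq:upper} is at most $C/(\varepsilon^2I)$ and $C/(\varepsilon^2I^{\fix})$, respectively.

\medskip
\emph{Step 2: the lower bound for fixed schedules.} From now on, fix $\alpha\in(\alpha_0,L)$ and $\beta_0\in(0,\bar\beta)$. Let $F$ solve $F'=(1-F)(\alpha+\beta_0F)$ on $\mathbb R$ with $F(0)=0$. It is smooth and takes values in $(-\alpha/\beta_0,1)$.

Given a schedule, put $x_t=1$ outside $[0,1]$. Under $(\alpha,\beta_0)$, the fluid path in (F1) is $F_\pi(t):=F(\int_0^tx_u\dd u)$. For a function $\tilde F$ chosen below, we compare $(\alpha,\beta_0)$ with $(\alpha-\theta\tilde F,\beta_0+\theta)$. The two versions of $\eta_t$ differ by $\theta(X_{t-}-\tilde F(t))$. By (F4) and (F1), the divergence between the two laws satisfies
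\begin{equation}\label{eq:KLfix}
\KL\le C\theta^2\Big(1+m\int_0^1(F_\pi-\tilde F)^2\dd t\Big),
\end{equation}
provided the second pair lies in $\Theta_s$.

If $s\le1$, take $\tilde F=F_\pi$, so that $\|\tilde F\|_s\le C$. If $s>1$, let $f:=F_\pi-F$. On $[-1,2]$, both $|f|$ and the Lipschitz constant of $f$ are at most $C\varepsilon$, and $|f''|\le C\varepsilon$ between price changes. Let $h:=(mJ_2)^{-1/(2s+1)}$, so that $h^{2-2s}=I^{\fix}$ and $\min\{J,1/h\}\le J_2$. Let $\chi$ be a smooth even probability density supported in $[-1,1]$, and take $\tilde F:=F+f*\chi_h$, where $\chi_h(t)=\chi(t/h)/h$. Then $\|\tilde F\|_s\le C(1+\varepsilon h^{1-s})$. The error $|F_\pi-\tilde F|$ is at most $C\varepsilon h$ everywhere, and at most $C\varepsilon h^2$ at distance more than $h$ from the price changes. Hence
\[
m\int_0^1(F_\pi-\tilde F)^2\dd t\le C\varepsilon^2mh^3J_2=C\varepsilon^2I^{\fix}.
\]
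In both cases, take $\theta=c(1+\varepsilon^2I^{\fix})^{-1/2}$ with $c$ small. Then the second pair lies in $\Theta_s$, and $\KL\le1$ by \eqref{eq:KLfix}. Applying \eqref{eq:BH} to the event $\{\hat\beta>\beta_0+\theta/2\}$ gives $R(\Pi_J^{\fix})\ge c\theta^2$.

\medskip
\emph{Step 3: an expansion that uses only the past.} Now fix any policy in $\Pi_J$. Let $U_t:=X_t-F(t)$ for $t\ge0$, and $U_t:=0$ for $t<0$. The path $U$ now depends on the seller's reactions, so no single change in $a$ can cancel the term $\theta U$. We will instead hide it in a random $a$. To do so, we expand $U$ in bumps whose coefficients are known when the bumps begin.

Let $N$ be the cardinal B-spline of order $p$, and let $N_{h,k}(t):=N(t/h-k)$. We use the following classical properties \citep{deboor2001}. The function $N$ vanishes outside $(0,p)$ and has a Lipschitz derivative of order $p-2$, so $\|N\|_s<\infty$. Its integer shifts are linearly independent, and their locally finite combinations include all polynomials of degree less than $p$. Finally,
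\begin{equation}\label{eq:refine}
N_{2h,j}=\sum_{i=0}^p2^{1-p}\binom pi N_{h,2j+i}.
\end{equation}
In the expansion of a polynomial $Q$ of degree less than $p$, the coefficient of $N_{1,0}$ is linear in $Q$. It therefore equals $\sum_{i=0}^{p-1}b_iQ(-i)$ for some constants $b_i$. Define
\[
P_h\varphi:=\sum_{k\in\mathbb Z}\Big(\sum_{i=0}^{p-1}b_i\,\varphi((k-i)h)\Big)N_{h,k}.
\]
Then $P_hQ=Q$ for all such $Q$. By \eqref{eq:refine}, we can write $P_h\varphi-P_{2h}\varphi=\sum_kd_{h,k}(\varphi)N_{h,k}$. Here $d_{h,k}(\varphi)$ is a combination, with bounded coefficients, of the values of $\varphi$ on $h\mathbb Z\cap[(k-3p)h,kh]$. Likewise, $(\varphi-P_h\varphi)(t)$ is a combination, with bounded coefficients, of at most $C$ values of $\varphi$ in $[t-2ph,t]$. Both functionals vanish on polynomials of degree less than $p$.

Let $h_l:=2^{-l}$, and choose $\ell\ge1$ with $h_\ell\asymp m^{-1/(2s+1)}$. Index by $\nu=(l,k)$ the pairs with $1\le l\le\ell$ and $1\le k<2^l$. Write $N_\nu:=N_{h_l,k}$ and $d_\nu:=d_{h_l,k}(U)$, and call $kh_l$ the \emph{start time} of $\nu$. Since $U$ vanishes on $(-\infty,0]$, we have $P_1U=0$ on $[0,1]$ and $d_{h,k}(U)=0$ for $k\le0$. Telescoping gives
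\begin{equation}\label{eq:expand}
U_{t-}=\sum_\nu d_\nu N_\nu(t)+V_t,\qquad V_t:=U_{t-}-P_{h_\ell}U(t),\qquad 0\le t\le1 .
\end{equation}
The process $V$ is predictable, and $d_\nu$ is determined by the sales up to the start time of $\nu$.

\medskip
\emph{Step 4: an information inequality.} Let $\psi(z):=\cos^2(\pi z/2)\mathbf 1\{|z|\le1\}$. This is a $C^1$ density with $\int\psi'=0$ and $\int\psi'^2/\psi=\pi^2$. Draw $\theta/b$ and all $\zeta_\nu$ independently from $\psi$, where $b>0$ is a small constant. Set
\begin{equation}\label{eq:prior}
\beta=\beta_0+\theta,\qquad a=\alpha-\theta F+B,\qquad B:=\sum_{\nu=(l,k)}A_l\,\zeta_\nu N_\nu .
\end{equation}
The amplitudes $A_l>0$ will be chosen so that $\|B\|_s$ is at most a small constant. Then $(a,\beta)\in\Theta_s$ surely. We claim that every estimator satisfies
\begin{equation}\label{eq:vT}
\frac c{\E(\hat\beta-\beta)^2}\le1+m\int_0^1\E V_t^2\dd t+\sum_{\nu=(l,k)}\frac{\E d_\nu^2}{A_l^2},
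\end{equation}
where the expectations include the prior. We follow the proof of the van Trees inequality \citep{gill1995}, after a change of variables that depends on the data.

Let $\omega$ denote the seed and the adoption times, and put $z_\nu:=\zeta_\nu+\theta d_\nu(\omega)/A_l$. By \eqref{eq:expand} and \eqref{eq:prior},
\[
\eta_t=\alpha+\beta_0X_{t-}+\theta V_t+\sum_\nu A_lz_\nu N_\nu(t)=:\eta_t^{\theta,z}.
\]
For fixed $\theta$ and $\omega$, the map $\zeta\mapsto z$ is a translation. So $(\theta,z,\omega)$ has density
\[
W:=b^{-1}\psi(\theta/b)\,\prod_\nu\psi\big(z_\nu-\theta d_\nu/A_l\big)\,\Lambda(\eta^{\theta,z}).
\]
For fixed $z$ and $\omega$, this is a nonnegative $C^1$ function of $\theta$ that vanishes outside $(-b,b)$. Thus $\int(\hat\beta-\beta)\,\partial_\theta W\dd\theta=\int W\dd\theta$, and $\partial_\theta W=0$ wherever $W=0$. We may assume that $\hat\beta$ is bounded. Integrating over $z$ and $\omega$ gives $\E[(\hat\beta-\beta)S]=1$, where
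\[
S:=\partial_\theta\ln W=\frac1b\,\frac{\psi'}{\psi}(\theta/b)+\int_0^1\frac{V_t}{\eta_t}\dd M_t-\sum_\nu\frac{d_\nu}{A_l}\,\frac{\psi'}{\psi}(\zeta_\nu).
\]
The first term has second moment $\pi^2/b^2$. Given $(\theta,\zeta)$, the second is a martingale integral, so its second moment is at most $Cm\int\E V_t^2\dd t$.

For the third term, order the indices by start time, breaking ties arbitrarily. Up to the start time of $\nu$, the function $a$ involves only earlier indices. Hence $\zeta_\nu$ is independent of the collection formed by $\theta$, the earlier $\zeta$'s and the sales up to that time. This collection determines $d_\nu$ and all earlier summands. The summands are therefore martingale differences, and their sum has second moment $\pi^2\sum_\nu\E d_\nu^2/A_l^2$. These bounds justify the exchange of integrals above, and the Cauchy--Schwarz inequality gives \eqref{eq:vT}.

\medskip
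\emph{Step 5: the size of the coefficients.} Formula \eqref{eq:prior} also defines $a$ at negative times, where $B=0$. Let $y$ be the fluid path of (F1) started from $0$ at time $0$, and put $y=F$ at negative times. For $t\le0$ we have $a+\beta F=\alpha+\beta_0F$. So $y$ solves $y'=x_tg(t,y)$ on all of $[-3p,1]$. Let $f:=y-F$ and $\Delta:=\sup_{0\le t\le1}|X_t-y(t)|$. Then $|U-f|\le\Delta$, and $\E\Delta^2\le C/m$ by (F1).

Consider an interval in $[-3p,1]$ of length at most $3ph$. If the price is constant on it, then by (F2) the function $f$ is within $Ch^{s+1}$ of a polynomial of degree less than $p$. Otherwise, Gronwall's inequality shows that $y$ is within $C\varepsilon h$ of the solution with $x\equiv1$ and the same value at the left endpoint. That solution is bounded, so (F2) applies to it. Therefore, on every path,
\[
|d_{h,k}(U)|\le C\Big(\Delta+h^{s+1}+\varepsilon h\,\mathbf 1\{\text{the price is not constant on }[(k-3p)h,kh]\}\Big).
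\]
The same bound holds for $|V_t|$, with $h=h_\ell$ and the interval $[t-2ph_\ell,t]$. The indicator equals one for at most $C\min\{J,1/h\}$ values of $k$, and for a set of times $t$ of measure at most $Ch\min\{J,1/h\}$. Define
\[
e_l:=\frac1{mh_l^{2s+1}}+h_l+\varepsilon^2h_l^{2-2s}\min\{J,1/h_l\}.
\]
Using $mh_\ell^{2s+1}\asymp1$ for the second inequality, we obtain
\begin{equation}\label{eq:coef}
h_l^{-2s}\sum_k\E d_{(l,k)}^2\le Ce_l,\qquad m\int_0^1\E V_t^2\dd t\le Ce_\ell .
\end{equation}

\medskip
\emph{Step 6: the lower bound for $s>1/2$.} Let $\Sigma:=\sum_{l\le\ell}e_l^{1/3}$, and take $A_l:=c_1h_l^s\,e_l^{1/3}/\Sigma$ with $c_1$ small. At most $p$ bumps of one level overlap, so level $l$ of $B$ has norm at most $CA_lh_l^{-s}$. Hence $\|B\|_s\le Cc_1$, as required. By \eqref{eq:vT} and \eqref{eq:coef},
\[
R(\Pi_J)\ge\frac c{1+\Sigma^3}.
\]
The first two terms of $e_l$ contribute geometric sums to $\Sigma$, bounded by $C$. For $h_l\ge1/J$, the third term equals $\varepsilon^2h_l^{1-2s}$, which grows geometrically in $l$ and is at most $C\varepsilon^2J_1^{2s-1}\le C\varepsilon^2I$. For $h_l<1/J$, it equals $\varepsilon^2Jh_l^{2-2s}$, and such levels exist only if $J\asymp J_1$. If $s<1$, these terms decay geometrically from at most $C\varepsilon^2I$. If $s>1$, they grow geometrically to at most $C\varepsilon^2I$. In both cases $\Sigma^3\le C(1+\varepsilon^2I)$. If $s=1$, these terms all equal $\varepsilon^2J$, and there are at most $C\ln(em^{1/3}/J_1)$ of them. This gives the stated bound.

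\medskip
\emph{Step 7: the lower bound for $s\le1/2$.} Since $\Theta_{1/2}\subset\Theta_s$, it suffices to treat $s=1/2$. Then $p=2$ and the bumps are hat functions. Take $A_l:=c_1h_l^{1/2}$. As in \cite{ciesielski1960},
\[
|B(t)-B(u)|\le Cc_1\sum_lh_l^{1/2}\min\{1,|t-u|/h_l\}\le Cc_1|t-u|^{1/2},
\]
so $\|B\|_{1/2}\le Cc_1$. Now $e_\ell\le C$, and the part $U-f$ contributes at most $C\sum_l(mh_l^2)^{-1}\le C$ to the last sum in \eqref{eq:vT}. It remains to prove that, on every path,
\begin{equation}\label{eq:bessel}
\sum_lh_l^{-1}\sum_{k<2^l}d_{h_l,k}(f)^2\le C .
\end{equation}
Let $\mu_{l,j}$ be the average of $f'$ over $[jh_l,(j+1)h_l]$. The functional $d_{h_l,k}$ vanishes on affine functions, so it is a bounded combination of at most $C$ second differences on the grid. For $f$, these second differences are $h_l(\mu_{l,j}-\mu_{l,j-1})$. Hence the left side of \eqref{eq:bessel} is at most $C\sum_lT_l^2$, where $T_l^2:=h_l\sum_{j<2^l}(\mu_{l,j}-\mu_{l,j-1})^2$.

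Expand $f'=\sum_{i\ge0}H_i$ on $[0,1]$ in Haar levels. The $H_i$ are orthogonal, $H_i$ is constant on dyadic intervals of length $h_i$, and $\mu_{l,j}$ is the value of $H_0+\dots+H_l$ on the $j$th interval of level $l$. The squared jumps of $H_i$, including the jump at $0$, sum to at most $4\|H_i\|_{L^2}^2/h_i$. Thus $T_l\le2\sum_{i\le l}2^{(i-l)/2}\|H_i\|_{L^2}$. Young's convolution inequality gives $\sum_lT_l^2\le C\|f'\|_{L^2}^2\le C$. This proves \eqref{eq:bessel}, and \eqref{eq:vT} gives $R(\Pi_J)\ge c$.
\end{proof}

Note that the lower bounds hold in every neighborhood of a Bass model $(\alpha,\beta_0)$, with constants depending on the neighborhood, and they allow the seller to know $x$. The estimator \eqref{eq:est} uses neither $x$ nor $\varepsilon$, although the design is tuned to the class $\Theta_s$. The case $\varepsilon=0$ shows that without price variation, small and very smooth drift already keeps the error of every estimator away from zero, maximum likelihood included.

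The two thresholds have a simple reading. A promotion of length $h$ moves the adoption level by order $h$, while $a$ can deviate by order $h^s$ from its local trend. The drift can imitate a fixed schedule in every round, so we need $h\gg h^s$. It cannot imitate coin flips, so its effect averages out over $1/h$ rounds and we only need $h\gg h^{s+1/2}$. For $s>1$, one promotion is enough for consistency. We leave open the exact logarithmic factor for $s=1$ and $J\ll m^{1/3}$.

\section{Testing}

\cite{manski1993} and \cite{shalizi2011} showed that observational data confound social influence with correlated unobservables. Experiments that avoid this problem usually treat individual customers \citep{aral2011}. However, we show that one market-wide price and aggregate sales are enough to establish word of mouth. The null hypothesis needs no smoothness and no homogeneity.

We call a market \emph{non-interacting} if it has the following form. Each of the $m$ customers has finitely many shopping occasions in $(0,1]$, each with a willingness to pay. The customer buys on the first occasion at which the price does not exceed it. The array of all occasions and valuations has an arbitrary joint law, independent of the seller's seed. This allows any heterogeneity, common shock or time-varying price sensitivity, but it excludes strategic waiting and lasting effects of a price on valuations. It includes \eqref{eq:model} with $\beta=0$ and any bounded $a$, random or not. Indeed, take Poisson occasions of rate $(1+\varepsilon)a(t)$, with independent valuations that are at least $r$ with probability $x(r)/(1+\varepsilon)$.

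The alternative $P_1$ is the Markovian Bass model with $a\equiv\alpha$ and $\beta>\alpha>0$, the case in which sales have an interior peak. For a policy in $\Pi_\infty$ and a test based on $[0,t]$, add the largest rejection probability over non-interacting markets to the acceptance probability under $P_1$. Let $\mathrm{err}(m,t)$ be the infimum of this sum over policies and tests.

\begin{theorem}\label{thm:test}
Let $\beta>\alpha>0$ and $\varepsilon>0$. There are $c,C>0$, depending only on $\alpha,\beta,\varepsilon$, such that for all $m\ge1$ and $0<t\le1$,
\[
\tfrac12\exp\big(-C\,t\,m^{1/3}\big)\le\mathrm{err}(m,t)\le C\exp\big(-c\,t\,m^{1/3}\big).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} We use a randomization test. Let $h:=\rho m^{-1/3}$ for a large constant $\rho$. We may assume that $m$ is large. A round has five blocks of length $h$. Blocks 1, 3 and 5 have price $\bar r$, and we let $S_1,S_2,S_3$ be their sales. Block 2 has a promotion during its first half only. A fresh fair sign $\sigma$ decides block 4: it has price $\underline r$ if $\sigma=1$, and price $\bar r$ otherwise. We guess $\sigma=1$ if $S_3-2S_2+S_1>0$, and $\sigma=-1$ otherwise. The round is a \emph{success} if the guess is right.

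In a non-interacting market, condition on the array and on the earlier signs. Then $S_1$ and $S_2$ do not depend on $\sigma$. A customer who buys in block 5 when $\sigma=1$ has declined all earlier offers. That customer also declines them when $\sigma=-1$, and so buys in block 5 again. Hence $S_3$ is nonincreasing in $\sigma$, and the guess cannot be right for both signs. The conditional probability of success is at most $1/2$.

Under $P_1$, write $g(y)=(1-y)(\alpha+\beta y)$. Choose $y_0>0$ such that $g'\ge(\beta-\alpha)/2$ on $[0,y_0]$. Condition on $\sigma$ and on the past at the start of a round with $X=y\le y_0$. Measure time $u$ from that point, and let $\tau_u$ be the time spent on promotion in the round so far. We have $\E(X_u-y)^2\le C(h^2+h/m)\le Ch^2$, and therefore
\[
g(X_u)=g(y)+g'(y)g(y)(u+\varepsilon\tau_u)+\xi_u,\qquad \E|\xi_u|\le C\big(h^2+\sqrt{h/m}\big).
\]
Each $S_i$ equals $m\int g(X_u)\dd u$ over its block, plus a martingale increment of variance at most $Cmh$. On the three blocks, $\tau_u$ equals $0$, $h/2$ and $h+\sigma h/2$. Thus
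\[
S_3-2S_2+S_1=\tfrac12\sigma\varepsilon\,g(y)g'(y)\,mh^2+E,\qquad \E|E|\le C\big(mh^3+\sqrt{mh}\big).
\]
By Markov's inequality, the round fails with probability at most $C(h+\rho^{-3/2})$. This is at most $0.1$ when $\rho$ and then $m$ are large.

The process $D$ is dominated by a Poisson process of rate $Cm$. So there is a constant $t_0\in(0,1]$ with $P_1(X_{t_0}>y_0)\le e^{-cm}$. Run $K:=\lfloor\min\{t,t_0\}/(5h)\rfloor$ rounds, and reject if at least $0.7K$ of them succeed. By the Azuma--Hoeffding inequality, every non-interacting market is rejected with probability at most $e^{-0.08K}$. Under $P_1$, apply the same inequality, counting any round that starts above $y_0$ as a success. The test then accepts with probability at most $e^{-0.08K}+e^{-cm}$. Since $K\ge ctm^{1/3}-1$, the upper bound follows.

\medskip
\emph{Lower bound.} Let $h:=m^{-1/3}$ and $K:=\lfloor t/h\rfloor$. For integers $0=z_0\le z_1\le\dots\le z_K$, let $a_z:=\alpha+\beta hz_k$ on $(kh,(k+1)h]$. Draw the increments of $z$ independently, each equal to $i\ge0$ with probability $2^{-i-1}$. The sequence $z$ then has probability $2^{-K-z_K}$. Let $Q$ be the market \eqref{eq:model} with innovation term $a_z$ and no imitation. It is non-interacting.

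Fix any policy. Given the data, let $\hat z_k:=\lfloor X_{kh}/h\rfloor$. Keeping one term of the mixture shows that the density of $Q$ is at least $2^{-K-\hat z_K}\Lambda(a_{\hat z})$. The process $a_{\hat z}$ is predictable. For $u\in(kh,(k+1)h]$, it satisfies
\[
0\le\eta_u-a_{\hat z}(u)\le\beta(h+X_u-X_{kh}),
\]
and the right side has second moment at most $Ch^2$ under $P_1$. Also $\E\hat z_K\le\E X_t/h\le Ct/h$. By (F4),
\[
\KL(P_1\|Q)\le Cmth^2+(K+\E\hat z_K)\ln2\le Ctm^{1/3}.
\]
Applying \eqref{eq:BH} to the acceptance region completes the proof.
\end{proof}

We note that the expected number of adoptions by time $t$ is $n\asymp mt$. Thus a fixed small error probability requires order $m^{2/3}$ adoptions, and this many suffice. This is also the point at which the bound $m^2/n^3$ of \cite{agrawal2021} falls below one. With randomized promotions, a seller can therefore rule out every non-interacting explanation of its sales after the same order of adoptions that is needed to begin estimating $\beta$ in the exact Bass model.

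\end{document}
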